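# Exact loss asymptotics for a finite buffer shared by Weibull-type on/off sources in Markovian environments

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a discrete-time queue with a buffer of size $K$, fed by finitely many independent on/off sources. During an on-period, a source emits a batch Markovian arrival process with light-tailed batches, independently of the length of the period. The on-periods have smooth Weibull-type distributions, whose shapes may differ between sources and may lie anywhere in $(0,1)$. The off-periods have finite moments of all orders. We assume that the queue is stable, that a long on-period raises the rate of its source, and that long on-periods can overload the server. One boundary case of zero drift is excluded. We find the exact asymptotics, constants included, of the loss probability as $K\to\infty$ and of the tail of the infinite-buffer queue. The formulas cover shapes $1/2$ and above, where square-root insensitivity fails and the variances and higher cumulants of the sources enter the exponent. When the relevant variances are positive, we also obtain a necessary and sufficient condition for the reduced-load approximation to be asymptotically exact.

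**Keywords:** finite buffer; loss probability; on/off sources; Markovian environment; Weibull tail; cumulative process; reduced load

**Mathematics Subject Classification:** 60K25 · 60F10 · 60G50

## 1. Introduction

This paper determines the loss probability of a large buffer shared by several heavy-tailed sources. Our main interest is in tails that are too light for the law of large numbers to describe an overflow accurately.

Let $N$ independent on/off sources feed a server of rate $\mu$. Source $i$ has mean rate $\rho_i$ overall and mean rate $r_i$ during a long on-period. Its on-periods have a tail close to $e^{-Q_i(x)}$. If the sources in a set $S$ stay on and the others behave normally, the buffer content has drift

$$d_S=\sum_{i\in S}r_i+\sum_{i\notin S}\rho_i-\mu . \tag{1.1}$$

When $d_S>0$, a buffer of size $K$ fills in about $K/d_S$ slots. This suggests that the loss probability $P^{(K)}_{\rm loss}$ is governed by

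$$\exp\Big\{-\sum_{i\in S}Q_i(K/d_S)\Big\} \tag{1.2}$$

for the best set $S$. We call this the *reduced-load approximation*. It rests on the relation

$$\mathsf P(B(T)>bx)\sim \mathsf P(T>x) \tag{1.3}$$

for a cumulative process $B$ with drift $b$, sampled at a heavy-tailed time $T$. Masuyama [13] gave general sufficient conditions for (1.3). He applied them to one source that emits a batch Markovian arrival process (BMAP) while it is on.

**Proposition 1.1** (special case of Theorem 4.3 in Masuyama [13]). *Let $N=1$, $\mu=1$ and $\rho_1<1<r_1$. Suppose that every on-slot has an arrival and that batches are light-tailed. Suppose that the on-period length $T_1$ is independent of the BMAP, has a finite mean and a subexponential equilibrium distribution, and satisfies $\mathsf P(T_1>x+\sqrt x)\sim\mathsf P(T_1>x)$. If $Y_1$ is the number of arrivals in an on-period, then*

$$P^{(K)}_{\rm loss}\sim \mathsf E\big[((r_1-1)T_1-K)^+\big]\big/\mathsf E[Y_1]. \tag{1.4}$$

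The last condition on $T_1$, called square-root insensitivity, excludes the Weibull tails $e^{-x^\beta}$ with $\beta\ge1/2$. For such tails (1.3) fails. Asmussen et al. [3] and Foss and Korshunov [8] found its replacement for Poisson and renewal processes. The following is an example.

**Proposition 1.2** (Foss and Korshunov [8], as stated in Section 5 of [15]). *Let $E_1,E_2,\dots$ be independent exponential variables of mean one. Let $T$ be the integer part of an independent variable with tail $e^{-x^\beta}$, where $1/2\le\beta<2/3$. Then*

$$\mathsf P(E_1+\dots+E_T>x)\sim\mathsf P(T>x)\exp\{\beta^2x^{2\beta-1}/2\}.$$

Masuyama [13] leaves this regime open for more general processes.

With several sources, the published results are of two kinds. In the first, several long on-periods may cooperate, but their tails vary regularly or consistently. See Zwart [16] and Jelenković and Momčilović [11] for finite buffers, and Zwart et al. [18] for an infinite buffer. In the second, lighter tails are allowed, but one source dominates [1, 9, 10, 12]. Zwart et al. [17] go beyond square-root insensitivity for one on/off source perturbed by a Gaussian process. For general subexponential sources, Dumas and Simonian [7] give bounds. We know of no exact asymptotics in which several on-periods of shape $\beta\ge1/2$ cooperate.

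Theorem 3.1 gives such asymptotics for all shapes in $(0,1)$, under Assumptions 2.1 and 2.2. These require smooth Weibull-type on-periods that are independent of the BMAPs, light-tailed batches, off-periods with all moments, and conditions on the drifts. The theorem has three features.

- The sets that cause losses solve a finite optimization problem. They need not be minimal among the overloading sets.
- The exponent in (1.2) is replaced by a saddle-point value built from finitely many cumulant rates. This value also involves the sources that have no long on-period, even if their tails are as heavy as those of sources in $S$.
- The long on-periods start and end at slightly different times. Each end contributes an explicit constant factor.

We do not treat lognormal or regularly varying on-periods, on-periods that depend on the BMAP, systems that cannot be overloaded, or the zero-drift case in Remark 2.1.

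Several ingredients come from earlier work. The notion of a dominant set is from [11, 18], and saddle-point equations like ours appear in [3, 8]. Bazhba et al. [4] found, on the logarithmic scale, that Weibull tails lead to a concave optimization problem for multi-server queues. Truncation followed by exponential tilting is classical [14]; see [2] for the tilting of Markov additive processes and [6] for related results on random sums. Our proofs do not use Propositions 1.1 and 1.2.

Section 2 defines the model, Section 3 states the results, and Section 4 gives two applications. Technical lemmas are stated in Appendix A and proved in Appendix B. Appendix C proves the main results.

## 2. Basic Definitions

The letters $C$ and $c$ stand for large and small positive constants that do not depend on $K$. The interval $(s,t]$ consists of the slots $s+1,\dots,t$. We write $x^+=\max(x,0)$ and $x^-=(-x)^+$.

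### 2.1 Sources and queue

A *cycle* of source $i$ is an on-period of $T_i\ge1$ slots, followed by an off-period of $U_i\ge1$ slots with no arrivals. Arrivals in the on-period follow a BMAP with finitely many phases. In the first slot, the batch size and the phase have a given joint distribution. In each later slot, the phase moves from $j$ to $j'$ with a batch of size $k\ge0$ with probability $[\boldsymbol D_i(k)]_{j,j'}$. The stochastic matrix $\sum_k\boldsymbol D_i(k)$ is irreducible. The lengths $T_i$, $U_i$ and the BMAP are independent, and cycles are i.i.d. This is the ON/OFF-BMAP of [13] in its independent case, except that empty on-slots are allowed.

Let $\tau_i=T_i+U_i$, and let $Y_i$ be the number of arrivals in a cycle. Put $\rho_i=\mathsf E[Y_i]/\mathsf E[\tau_i]$ and $\rho=\sum_i\rho_i$. Let $r_i$ be the long-run rate of the BMAP, and define $d_S$ by (1.1).

The sources are independent and stationary. Thus given cycles $\omega_1,\dots,\omega_k$ of source $i$ occur consecutively, starting in a given slot, with probability

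$$\mathsf P(\omega_1)\cdots\mathsf P(\omega_k)/\mathsf E[\tau_i]. \tag{2.1}$$

**Assumption 2.1.** For every $i$, the batch sizes have a finite exponential moment, $U_i$ has finite moments of all orders, and $0<\rho_i<r_i$.

The last condition is automatic if $r_i>0$ and the BMAP is stationary from the start of each on-period.

Let $X_n$ be the total number of arrivals in slot $n$, minus $\mu$. For an interval $J$, put $X(J)=\sum_{n\in J}X_n$. We set $X(s,t]=-X(t,s]$ if $s>t$. The content of the finite buffer and the loss in slot $n$ are

$$W^{(K)}_n=\min\{K,(W^{(K)}_{n-1}+X_n)^+\},\qquad \xi_n=(W^{(K)}_{n-1}+X_n-K)^+ . \tag{2.2}$$

The content of the infinite buffer is $W_n=\sup_{s\le n}X(s,n]$. If $\rho<\mu$, then $W$ has zeros arbitrarily far in the past. Starting (2.2) from these zeros defines the stationary version of $W^{(K)}$. The loss probability is $P^{(K)}_{\rm loss}=\mathsf E[\xi_0]/\rho$.

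### 2.2 Weibull-type distributions and dominant sets

**Definition 2.1.** An integer-valued variable $T$ is of *Weibull type*, with hazard function $Q$ and shape $\beta\in(0,1)$, if $Q$ is positive and twice continuously differentiable, and

$$\frac{xQ'(x)}{Q(x)}\to\beta,\qquad x^2Q''(x)=O(Q(x)),\qquad \mathsf P(T=n)\sim Q'(n)e^{-Q(n)} .$$

For example, this holds if $\mathsf P(T>n)=\exp\{-\kappa n^\beta(\log n)^a\}$ for large $n$.

**Assumption 2.2.** There are a set $H$ of sources and a function $Q$, regularly varying with index $\beta\in(0,1)$, such that:

1. for $i\in H$, $T_i$ is of Weibull type with hazard function $Q_i$, and $Q_i(x)/Q(x)\to\kappa_i\in[0,\infty)$;
2. for $i\notin H$, $-\log\mathsf P(T_i>x)/Q(x)\to\infty$;
3. $d_{H_0}<0<d_H$, where $H_0=\{i\in H:\kappa_i=0\}$.

Since $\rho-\mu=d_\emptyset\le d_{H_0}$, the queue is stable.

**Remark 2.1.** Suppose that $\mathsf P(T_i>n)=\exp\{-c_in^{\beta_i}\}$ with arbitrary $c_i>0$ and $\beta_i\in(0,1)$, and that $\rho<\mu<\sum_ir_i$. Let $\beta$ be the smallest number for which $H=\{i:\beta_i\le\beta\}$ has positive drift. Assumption 2.2 then holds with $Q(x)=x^\beta$, unless $\{i:\beta_i<\beta\}$ has drift exactly zero.

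Put $\kappa_S=\sum_{i\in S}\kappa_i$, $Q_S=\sum_{i\in S}Q_i$ and

$$\gamma=\min\{\kappa_Sd_S^{-\beta}:S\subset H,\ d_S>0\}>0 . \tag{2.3}$$

A set attaining this minimum is called *dominant*. Let $\mathcal D$ be the family of dominant sets.

### 2.3 Cumulant polynomials

Fix an integer $m\ge2$ with $(m+1)(1-\beta)>1$. Let $\psi_i(\theta)$ be the Taylor polynomial of degree $m$ at zero of the logarithm of the Perron root of $\sum_ke^{\theta k}\boldsymbol D_i(k)$. Let $\varphi_i$ be the polynomial of degree at most $m$ with $\varphi_i(0)=0$ and

$$\mathsf E\Big[\frac{\partial^j}{\partial\theta^j}e^{\theta Y_i-\varphi_i(\theta)\tau_i}\Big|_{\theta=0}\Big]=0,\qquad j=1,\dots,m. \tag{2.4}$$

These equations determine the coefficients one after another, and they involve only moments. In particular, $\varphi_i'(0)=\rho_i$ and $\varphi_i''(0)=\operatorname{Var}(Y_i-\rho_i\tau_i)/\mathsf E[\tau_i]$.

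Thus $\psi_i$ describes source $i$ during a long on-period, and $\varphi_i$ describes its normal behavior. For any set $S$ of sources, define $\Lambda_S$ and $\sigma_S^2$ by

$$\Lambda_S(\theta)=\sum_{i\in S}\psi_i(\theta)+\sum_{i\notin S}\varphi_i(\theta)-\mu\theta=d_S\theta+\tfrac12\sigma_S^2\theta^2+\cdots .$$

Let $S\in\mathcal D$. For a small fixed $\theta_0>0$ and all large $K$, the equations

$$t\Lambda_S'(\theta)=K,\qquad \Lambda_S(\theta)=Q_S'(t) \tag{2.5}$$

have exactly one solution $(t_S,\theta_S)$ with $0<\theta_S\le\theta_0$ (Lemma A.2). Define

$$I_S(K)=Q_S(t_S)+\theta_SK-t_S\Lambda_S(\theta_S). \tag{2.6}$$

## 3. Main Results

### 3.1 Exact asymptotics

Fix $S\in\mathcal D$. Put $\nu_i=\kappa_id_S/\kappa_S$ for $i\in S$, and $\nu_R=\sum_{i\in R}\nu_i$. For proper subsets $R$ of $S$, define recursively

$$g(R)=1\quad\text{if }d_R\le0,\qquad g(R)=\sum_{i\in R}\frac{\nu_i}{\nu_R-d_R}\,g(R\setminus\{i\})\quad\text{if }d_R>0. \tag{3.1}$$

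Set

$$\Gamma_S=\sum_{i\in S}\frac{\nu_i}{d_S}\,g(S\setminus\{i\}),\qquad \Pi_S=\prod_{i\in S}\frac{r_i-\rho_i}{r_i-\rho_i-\nu_i}. \tag{3.2}$$

All denominators are positive by Lemma A.1. Finally, let

$$G_S(K)=e^{-I_S(K)}\prod_{i\in S}\frac1{\mathsf E[\tau_i]\,Q_i'(K/d_S)} . \tag{3.3}$$

**Theorem 3.1.** *Suppose that Assumptions 2.1 and 2.2 hold. Then, as $K\to\infty$,*

$$P^{(K)}_{\rm loss}\sim\frac1\rho\sum_{S\in\mathcal D}d_S\,\Gamma_S^2\,G_S(K), \tag{3.4}$$

$$\mathsf P(W_0>K)\sim\sum_{S\in\mathcal D}\Gamma_S\,\Pi_S\,G_S(K). \tag{3.5}$$

*Proof.* Given in Appendix C.1. □

**Remark 3.1.** The dominant set need not be unique. The constant $\Gamma_S$ accounts for the work that accumulates while only some sources of $S$ are in their long on-periods. It occurs twice in (3.4), once for each end of the overflow. It equals one if $d_{S\setminus\{i\}}\le0$ for all $i\in S\setminus H_0$.

### 3.2 Two approximations

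Lemma A.2 gives the expansion

$$I_S(K)=Q_S(K/d_S)-\frac{\sigma_S^2K}{2d_S^3}\,Q_S'(K/d_S)^2+O\big(Q(K)^3/K^2\big). \tag{3.6}$$

The remainder tends to zero if $\beta<2/3$. The second term decides whether the reduced-load approximation is exact.

**Corollary 3.1.** *Suppose that Assumptions 2.1 and 2.2 hold and that $\sigma_S^2>0$ for all $S\in\mathcal D$. Then (3.4) remains true with $I_S(K)$ replaced by $Q_S(K/d_S)$ if and only if $Q(K)=o(\sqrt K)$. If $Q(K)/\sqrt K\to\infty$, this replacement underestimates the loss probability by a factor between $e^{cQ(K)^2/K}$ and $e^{CQ(K)^2/K}$.*

*Proof.* Given in Appendix C.2. □

It is also common to estimate the loss probability from the infinite-buffer tail. Dividing (3.4) by (3.5) gives the correct factor, which involves no variances or higher cumulants.

**Corollary 3.2.** *Suppose that Assumptions 2.1 and 2.2 hold. Then $P^{(K)}_{\rm loss}/\mathsf P(W_0>K)$ stays between two positive constants for large $K$. If $\mathcal D=\{S\}$, it converges to $d_S\Gamma_S/(\rho\,\Pi_S)$.*

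## 4. Application

Assumption 2.1 is in force in this section.

### 4.1 Identical sources

Let the sources be identically distributed with $\mathsf P(T_1>n)=e^{-n^\beta}$. Write $d_k$ and $\sigma_k^2$ for the values of $d_S$ and $\sigma_S^2$ when $|S|=k$. Assume that $d_0<0<d_N$ and that a unique $k$ minimizes $kd_k^{-\beta}$ subject to $d_k>0$.

Any number of sources above $k_0=(\mu-\rho)/(r_1-\rho_1)$ can overload the server. However, $x(x-k_0)^{-\beta}$ is smallest at $x=k_0/(1-\beta)$. Hence $k$ is an integer adjacent to $k_0/(1-\beta)$, or equals $N$ if that number exceeds $N$.

For $\beta<2/3$, Theorem 3.1 and (3.6) give, with $x=K/d_k$,

$$P^{(K)}_{\rm loss}\sim\binom Nk\frac{d_k}{\rho}\prod_{j=1}^{k-1}\Big(1-\frac{k\,d_j^+}{j\,d_k}\Big)^{-2}\Big(\frac{x^{1-\beta}}{\beta\,\mathsf E[\tau_1]}\Big)^k\exp\Big\{-kx^\beta+\frac{k^2\beta^2\sigma_k^2}{2d_k^2}\,x^{2\beta-1}\Big\}.$$

Here $\sigma_k^2=k\psi_1''(0)+(N-k)\varphi_1''(0)$. For $\beta\ge2/3$, the exponential factor is replaced by $e^{-I_S(K)}$ with $|S|=k$.

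### 4.2 The (ON/OFF-BMAP)/D/1/$K$ queue

Let $N=1$, $\mu=1$ and $\rho_1<1<r_1$, and suppose that every on-slot has an arrival. This is the queue of Proposition 1.1. Let $T_1$ be of Weibull type with hazard function $Q$, and put $x=K/(r_1-1)$. For every shape in $(0,1)$, Theorem 3.1 gives

$$P^{(K)}_{\rm loss}\sim\frac{r_1-1}{\mathsf E[Y_1]\,Q'(x)}\,e^{-I_{\{1\}}(K)} .$$

The right side of (1.4) is asymptotic to the same expression with $Q(x)$ in place of $I_{\{1\}}(K)$. Therefore, if $\psi_1''(0)>0$, formula (1.4) holds in this class exactly when $Q(x)=o(\sqrt x)$.

## Appendix A. Technical Lemmas

From now on, Assumptions 2.1 and 2.2 hold and $K$ is large. We use the uniform convergence theorem for regularly varying functions [5] without comment. Put

$$q=Q(K)/K,\qquad L=(\log K)^2,\qquad \varepsilon=(1-\beta)/3 .$$

Since $q=K^{\beta-1+o(1)}$, we have $Kq^{m+1}\to0$ and $\sqrt q=o(K^{-\varepsilon})$.

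The symbol $K^{-\infty}$ denotes a quantity that is $O(K^{-p})$ for every $p$, uniformly in the running parameters. A quantity is *negligible* if its modulus is at most $K^{-\infty}\max_{S\in\mathcal D}e^{-I_S(K)}$. A sum of $K^C$ negligible terms is negligible and does not affect (3.4) or (3.5).

For $i\notin H$, define $Q_i=M_0Q_j$ and $\kappa_i=M_0\kappa_j$, where $j\in H\setminus H_0$ is fixed. We take $M_0$ so large that, for every set $R$ of sources,

$$d_R\le(\kappa_R/\gamma)^{1/\beta},\quad\text{with equality exactly when }R\in\mathcal D. \tag{A.1}$$

There is then $\beta'<1$ such that, for all $i$ and all large $x$,

$$\mathsf P(T_i=x)\le e^{-Q_i(x)},\qquad 0<xQ_i'(x)\le\beta'Q_i(x). \tag{A.2}$$

In particular, $Q_i(x)/x$ is eventually decreasing.

When $S\in\mathcal D$ is fixed, we write $\theta=\theta_S$, $q_i=Q_i'(t_S)$, $q_R=\sum_{i\in R}q_i$ and $\boldsymbol q=(q_i)_{i\in S}$.

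### A.1 Dominant sets and the saddle point

For real numbers $0\le l_i\le n$, put $F(n,l)=nd_\emptyset+\sum_i(r_i-\rho_i)l_i$.

**Lemma A.1.**

*(i) If $S\in\mathcal D$, then $H_0\subset S$ and $\nu_R>d_R$ for all $R\subsetneq S$. In particular, $\nu_i<r_i-\rho_i$ for $i\in S$.*

*(ii) If $F(n,l)\ge1$, then $\sum_i\kappa_il_i^\beta\ge\gamma$. Equality holds only if $n=1/d_S$ and $l_i=n\mathbf 1\{i\in S\}$ for some $S\in\mathcal D$.*

**Lemma A.2.** *For $S\in\mathcal D$, equations (2.5) have a unique solution as stated in Section 2.3, and (3.6) holds. Moreover,*

$$t_S\sim K/d_S,\qquad \theta\sim\beta\gamma q,\qquad q_i/\theta\to\nu_i,\qquad I_S(K)\sim\gamma Q(K).$$

### A.2 Long on-periods

We use the following terms.

- An on-period is *long* if it has more than $K^\varepsilon$ slots.
- An *abnormal* period is an off-period of more than $K^\varepsilon$ slots, or an on-period that is not long but has more than $K^\varepsilon$ arrivals.
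- A cycle is *small* if it contains neither kind of period, that is, if $T_i,U_i,Y_i\le K^\varepsilon$.

The *pattern* of an interval $J$ is the set of pairs $(i,P)$ such that $P$ is a long on-period of source $i$ that meets $J$. We use $\mathcal P$ both for a set of such pairs and for the event that it is the pattern. Let $R(j)$ be the set of sources having a period of $\mathcal P$ that contains slot $j$. Put

$$\operatorname{cost}(\mathcal P)=\sum_{(i,P)\in\mathcal P}Q_i(|P|),\qquad \pi(\mathcal P)=K^{2|\mathcal P|}e^{-\operatorname{cost}(\mathcal P)} .$$

**Lemma A.3.** *Fix $M$, and let $|J|\le MK$. Let $(\vartheta_j)_{j\in J}$ be a step function with at most five steps, such that $|\vartheta_j|\le K^{-\varepsilon}$ and $\sum_j|\vartheta_j|^{m+1}\le M$. Put*

$$Z=\exp\sum_{j\in J}\{\vartheta_jX_j-\Lambda_{R(j)}(\vartheta_j)\}.$$

*(i) $\mathsf E[Z;\ \mathcal P,\text{ no abnormal period meets }J]\le K^C\pi(\mathcal P)$.*

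*(ii) If all $\vartheta_j\ge0$, then $\mathsf E[Z;\ \mathcal P,\text{ some abnormal period meets }J]\le K^{-\infty}\pi(\mathcal P)$.*

*(iii) For each fixed $\eta>0$, $\sum_{\mathcal P\ne\emptyset}K^{2|\mathcal P|}e^{-\eta\operatorname{cost}(\mathcal P)}=K^{-\infty}$.*

### A.3 Clusters

Put

$$w_i=LK/Q_i(K),\qquad w=\Big\lceil\max_{i\in H\setminus H_0}w_i\Big\rceil,\qquad \Delta=L^2(\sqrt K+1/q).$$

These are all $o(K)$. Since $w$ is of order $L/q$, we have $wq^2\to0$ and $qL\sqrt w\to0$.

For $S\in\mathcal D$, let $\mathcal A_S$ be the set of integer vectors $a=(a_i)_{i\in S}$ with $0\le a_i\le w_i$ and $\min_ia_i=0$. For $j\in\mathbb Z$, put

$$f_a(j)=jd_\emptyset+\sum_{i\in S}(r_i-\rho_i)\min(j,a_i).$$

The increments $f_a(j)-f_a(j-1)=d_{\{i\in S:\,a_i\ge j\}}$ are nonincreasing in $j$. They are positive for $j\le0$ and negative for $j>w$. Hence

$$h(a):=\sum_{j\ge1}d^{\,+}_{\{i\in S:\,a_i\ge j\}}=\max_{|j|\le w}f_a(j). \tag{A.3}$$

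A *cluster* is a tuple $\mathcal K=(S,u,t,a,b)$, where $S\in\mathcal D$, $u$ and $t$ are integers, $|t-t_S|\le\Delta$, and $a,b\in\mathcal A_S$. Put $v=u+t$. The cluster *occurs* if $(u-a_i,v+b_i]$ is an on-period of source $i$ for every $i\in S$. It is *good* if it occurs and satisfies two conditions:

- **(G1)** No abnormal period, and no other long on-period, meets $J^*=(u-3w,v+3w]$.
- **(G2)** For all $|j|\le w$, we have $|X(u-j,u]-f_a(j)|\le L\sqrt w$ and $|X(v,v+j]-f_b(j)|\le L\sqrt w$.

The intervals $(u-j,v+j']$ with $|j|,|j'|\le w$ are said to be *attached* to $\mathcal K$.

**Lemma A.4.** *The following hold uniformly over clusters.*

*(i) The probability that $\mathcal K$ occurs is*

$$\mathsf P(\mathcal K)=(1+o(1))\exp\{-I_S(K)+\theta K-t\Lambda_S(\theta)-\boldsymbol q\cdot(a+b)\}\prod_{i\in S}\frac{q_i}{\mathsf E[\tau_i]} .$$

*(ii) $\theta h(a)\le\boldsymbol q\cdot a$.*

*(iii) Let $J=(u-j,v+j']$ be attached to $\mathcal K$. Let $\mathcal E$ be the event that $\mathcal K$ occurs, no other long on-period meets $J$, and $\mathcal K$ is not good. Then*

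$$\mathsf E[e^{\theta(X(J)-K)};\mathcal E]\le K^{-\infty}\exp\{-I_S(K)-\boldsymbol q\cdot(a+b)+\theta f_a(j)+\theta f_b(j')\}.$$

The next lemma shows that almost every overflow comes from a good cluster.

**Lemma A.5.** *The following event has negligible probability: for some $n\ge1$, we have $X(-n,0]>K$ and $(-n,0]$ is attached to no good cluster.*

### A.4 Two summation formulas

Let $\mathsf P_{S,a}$ be the law under which each source $i\in S$ starts an endless on-period in slot $1-a_i$, while the other sources are stationary. Given that $(S,0,t,a,b)$ occurs, this is the law of the other sources and of all arrivals in $(0,t]$.

Let $\mathcal M_t$ be the event that all cycles of sources outside $S$ that meet $(0,t]$ are small. Since $K^\varepsilon<w$, condition (G1) with $u=0$ implies $\mathcal M_t$. Put $\phi_0(y)=\mathbf 1\{y>0\}$ and $\phi_1(y)=y^+$.

**Lemma A.6.** *Fix $M$ and $p\in\{0,1\}$. Uniformly in $a\in\mathcal A_S$ and $|x|\le Mw$,*

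$$\sum_{|t-t_S|\le\Delta}e^{\theta K-t\Lambda_S(\theta)}\,\mathsf E_{S,a}[\phi_p(X(0,t]+x-K);\mathcal M_t]\sim\frac{e^{\theta x}}{d_S\theta^{p+1}} .$$

**Lemma A.7.** *For $S\in\mathcal D$,*

$$\sum_{a\in\mathcal A_S}e^{-\boldsymbol q\cdot a+\theta h(a)}\sim\frac{d_S\theta\,\Gamma_S}{\prod_{i\in S}q_i},\qquad \sum_{b\in\mathcal A_S}\sum_{|j|\le w}e^{-\boldsymbol q\cdot b+\theta f_b(j)}\sim\frac{\Pi_S}{\prod_{i\in S}q_i}.$$

## Appendix B. Proofs of Technical Lemmas

### B.1 Proof of Lemma A.1

(i) Adding a source of $H_0$ to $S$ would increase $d_S$ without changing $\kappa_S>0$. Hence $H_0\subset S$.

Let $R\subsetneq S$. If $d_R>0$, then (2.3) and $d_R<d_S$ give

$$\kappa_R/\kappa_S\ge(d_R/d_S)^\beta>d_R/d_S,$$

so $\nu_R>d_R$. If $d_R\le0$, this inequality could fail only if $\kappa_R=d_R=0$, which $d_{H_0}<0$ excludes. For the last claim, take $R=S\setminus\{i\}$ and use $\nu_S=d_S$.

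(ii) Put $R_u=\{i:l_i>u\}$, so that $F(n,l)=\int_0^nd_{R_u}\,du$. By (A.1) and Minkowski's inequality in $L^{1/\beta}(0,n)$,

$$\gamma^{1/\beta}F(n,l)\le\int_0^n\Big(\sum_i\kappa_i\mathbf 1\{u<l_i\}\Big)^{1/\beta}du\le\Big(\sum_i\kappa_il_i^\beta\Big)^{1/\beta}.$$

This proves the bound. Equality requires $F(n,l)=1$ and $R_u\in\mathcal D$ for almost every $u\in(0,n)$. Then $l_i=n$ for every $i\in H_0$ and for at least one $i\notin H_0$. Equality in Minkowski's inequality forces all nonzero $l_i$ with $i\notin H_0$ to coincide. Thus $R_u$ is a fixed set $S\in\mathcal D$, and $nd_S=1$. □

### B.2 Proof of Lemma A.2

Choose $\theta_0$ so that $d_S/2\le\Lambda_S'\le2d_S$ on $[0,\theta_0]$. Any solution then has $t\in[K/(2d_S),2K/d_S]$. On this interval, $Q_S'$ is of order $q$ and $Q_S''=O(q/K)$. The map

$$t\mapsto K\big/\Lambda_S'\big(\Lambda_S^{-1}(Q_S'(t))\big)$$

sends the interval into itself and has derivative $O(q)$. It therefore has a unique fixed point, and $\theta=O(q)$.

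Put $t_0=K/d_S$. Equations (2.5) give

$$t_S=t_0\big(1-\sigma_S^2\theta/d_S+O(q^2)\big),\qquad \theta=Q_S'(t_0)/d_S+O(q^2).$$

Consequently,

$$Q_S(t_S)=Q_S(t_0)-t_0\sigma_S^2\theta^2+O(Kq^3),\qquad \theta K-t_S\Lambda_S(\theta)=\tfrac12t_0\sigma_S^2\theta^2+O(Kq^3).$$

Their sum is (3.6). The other claims follow from $Q_S(t_0)\sim\gamma Q(K)$ and $Q_i'(t_0)/q\to\beta\kappa_id_S^{1-\beta}$. □

### B.3 Proof of Lemma A.3

*Estimates for one cycle.* Near $\vartheta=0$, the Perron root of $\sum_ke^{\vartheta k}\boldsymbol D_i(k)$ is simple and analytic. It has a right eigenvector with entries $1+O(|\vartheta|)$. Hence the number $A$ of arrivals in $n$ consecutive slots of the BMAP satisfies, conditionally on the earlier slots,

$$\mathsf E[e^{\vartheta A}]=\exp\{n\psi_i(\vartheta)+O(n|\vartheta|^{m+1})+O(|\vartheta|)\}. \tag{B.1}$$

The variables $\tau_i$ and $Y_i$ have all moments, so a cycle fails to be small with probability $K^{-\infty}$. Put $V_i=\exp\{K^{-\varepsilon}Y_i\mathbf 1\{T_i\le K^\varepsilon\}\}$. By (B.1), $\mathsf E[V_i^2]\le C$. The Cauchy–Schwarz inequality gives

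$$\mathsf E[\tau_iV_i]\le C,\qquad \mathsf E[\tau_iV_i;\text{ not small}]=K^{-\infty}. \tag{B.2}$$

Let $|\vartheta|\le K^{-\varepsilon}$. On a small cycle, the derivative of order $m+1$ of $e^{\vartheta Y_i-\varphi_i(\vartheta)\tau_i}$ is bounded by $C\tau_i^{m+1}$. Taylor's formula and (2.4) therefore give

$$z_i(\vartheta):=\mathsf E[e^{\vartheta Y_i-\varphi_i(\vartheta)\tau_i};\text{ small}]=1+O(|\vartheta|^{m+1})+K^{-\infty}. \tag{B.3}$$

*Parts (i) and (ii).* The variable $Z$ is a product of factors, one for each source. The factor of source $i$ uses $\psi_i$ in the periods of $\mathcal P$ and $\varphi_i$ elsewhere. By independence, it suffices to bound the expectation of each factor. In (ii), we sum over the choice of a source that has an abnormal period and place no such restriction on the others.

Fix a source $i$ with $k$ periods in $\mathcal P$, and list its cycles that meet $J$. If this source is required to have an abnormal period, mark one cycle that contains one. Call a cycle *special* if it is first, last or marked, or if it contains the last slot of a step of $\vartheta$ or a period of $\mathcal P$.

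Fix the number of cycles and the ranks of the cycles that play these roles. There are at most $|J|^{k+6}$ choices. The ranks determine the value of $\vartheta$ on each remaining cycle. We keep only those choices for which each step contains no more cycles than slots.

Now use (2.1) and drop the constraints that link the cycle lengths. The sum factorizes as follows.

- A cycle that is not special contributes at most $z_i(\vartheta)+K^{-\infty}$. In (ii), this uses $\varphi_i(\vartheta)\ge0$ and (B.2). By (B.3), the product over all such cycles is at most $C$.
- A special cycle with no period of $\mathcal P$ has a factor at most $CV_i$, wherever it is placed. If it is the first cycle, it has at most $\tau_i$ possible starting slots. By (B.2), it contributes at most $C$, and at most $K^{-\infty}$ if it is marked.
- A cycle with a period $P$ of $\mathcal P$ has a prescribed starting slot. By (B.1), it contributes at most $C\,\mathsf P(T_i=|P|)$. If it is marked, there is an extra factor $\mathsf P(U_i>K^\varepsilon)=K^{-\infty}$.

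Each period of $\mathcal P$ thus contributes at most $CKe^{-Q_i(|P|)}\le K^2e^{-Q_i(|P|)}$. Everything else contributes $K^C$, or $K^{-\infty}$ if there is a marked cycle. This proves (i) and (ii).

*Part (iii).* The sum is at most $e^\Sigma-1$, where

$$\Sigma=\sum_i\sum_{x>K^\varepsilon}(|J|+x)K^2e^{-\eta Q_i(x)}=K^{-\infty}.\qquad\square$$

### B.4 Proof of Lemma A.4

(i) By (2.1), $\mathsf P(\mathcal K)=\prod_{i\in S}\mathsf P(T_i=t+a_i+b_i)/\mathsf E[\tau_i]$. Expand $Q_i$ to first order at $t_S$. The remainder is

$$O\big((\Delta+w_i)^2Q_i(K)/K^2\big)=O\big(L^4q+L^4/Q(K)+L^2/Q_i(K)\big)=o(1).$$

The claim follows from Definition 2.1, $q_S=\Lambda_S(\theta)$ and (2.6).

(ii) Lemmas A.1(i) and A.2 give $\theta d_R^+\le q_R$ for all $R\subsetneq S$. Sum this over $R=\{i:a_i\ge j\}$, $j\ge1$.

(iii) Let $\mathcal P_0$ consist of the periods of $\mathcal K$, so that $\pi(\mathcal P_0)\le K^C\mathsf P(\mathcal K)$. On $\mathcal E$, the pattern of $J^*$ is $\mathcal P_0$, possibly with extra periods that do not meet $J$. For every such pattern,

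$$\sum_{s\in J}\Lambda_{R(s)}(\theta)=t\Lambda_S(\theta)+\theta f_a(j)+\theta f_b(j')+O(wq^2)=:\Psi .$$

Apply Lemma A.3 on $J^*$ with $\vartheta=\theta\mathbf 1_J$. Part (ii) of that lemma handles abnormal periods, and part (iii) handles the sum over extra long periods. We obtain

$$\mathsf E[e^{\theta X(J)};\ \mathcal E,\text{ (G1) fails}]\le K^{-\infty}\mathsf P(\mathcal K)e^\Psi .$$

Suppose next that (G1) holds and (G2) fails. Then $|X(J')-\sum_{s\in J'}d_{R(s)}|>L\sqrt w$ for one of $O(w)$ intervals $J'\subset J^*$ of length at most $w$. Apply Lemma A.3(i) with $\vartheta=\theta\mathbf 1_J\pm w^{-1/2}\mathbf 1_{J'}$. Since $\theta\le w^{-1/2}$,

$$\sum_{s\in J^*}\Lambda_{R(s)}(\vartheta_s)=\Psi\pm w^{-1/2}\sum_{s\in J'}d_{R(s)}+O(1).$$

Markov's inequality bounds this part of the expectation by $K^Ce^{-L}\mathsf P(\mathcal K)e^\Psi$. Since $e^{-L}=K^{-\infty}$, the formula for $\mathsf P(\mathcal K)$ completes the proof. □

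### B.5 Proof of Lemma A.5

Let $J=(-n,0]$. For a pattern of $J$, let $y_i$ be the total length of the periods of source $i$, and let $l_i\le y_i$ be the number of slots of $J$ that they cover.

We use two estimates. First, if $n=O(K)$ and $0\le\vartheta=O(q)$, Lemma A.3 gives

$$\mathsf P(X(J)>x,\ \mathcal P)\le K^C\pi(\mathcal P)\exp\Big\{-\vartheta x+\sum_{j\in J}\Lambda_{R(j)}(\vartheta)\Big\}. \tag{B.4}$$

The sum in the exponent equals $\vartheta F(n,l)+o(Q(K))$.

Second, let $x_1\ge x_2\ge\cdots$ be the lengths of the periods of source $i$, if it has any. For $x\ge x_1$ and every $k$, (A.2) gives $Q_i'(x)\le\beta'Q_i(x_k)/x_k$. Integrating from $x_1$ to $y_i$ yields

$$\sum_kQ_i(x_k)\ge Q_i(y_i)+(1-\beta')\sum_{k\ge2}Q_i(x_k). \tag{B.5}$$

By Lemma A.2, any quantity bounded by $e^{-(\gamma+c)Q(K)}$ is negligible.

*Step 1: very long intervals.* For this step only, let $K$ be an integer, $n=K$ and $x=0$. For patterns with $F(n,l)\le nd_{H_0}/2$, use (B.4) with $\vartheta=q$. Any other pattern has $l_i\ge cn$ for some $i\notin H_0$, so its cost is at least $cQ(n)$ by (B.5). For these patterns, use $\vartheta=0$. Summing with Lemma A.3(iii) gives

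$$\mathsf P(X(-n,0]>0)\le e^{-cQ(n)}\qquad\text{for all large }n.$$

By regular variation, we can fix $M$ so that the sum of these bounds over $n>MK$ is negligible. From now on, $n\le MK$ and $x=K$.

*Step 2: the approximate shape of an overflow.* Fix $\eta>0$. Two kinds of patterns have a negligible total contribution, by (B.4) and Lemma A.3(iii):

- those with cost above $(\gamma+\eta)Q(K)$, for which we take $\vartheta=0$;
- those with $F(n,l)<(1-\eta)K$, for which we take $\vartheta=(\gamma+1)q/\eta$.

In every remaining pattern, the bound on the cost implies that all periods have length at most $K^C$. By (B.5), these patterns also satisfy

$$F(n/K,l/K)\ge1-\eta,\qquad \sum_i\kappa_i(l_i/K)^\beta\le\gamma+2\eta .$$

Let $\delta_1>0$. By Lemma A.1(ii) and compactness, we can choose $\eta$ so that these inequalities imply, for some $S\in\mathcal D$,

$$|n-K/d_S|\le\delta_1K,\qquad n-l_i\le\delta_1K\ \ (i\in S),\qquad l_i\le\delta_1K\ \ (i\notin S). \tag{B.6}$$

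*Step 3: the precise shape.* We choose a small $\delta>0$ and then a much smaller $\delta_1$. Assume (B.6), and put

$$\zeta=t_S-n,\qquad \lambda=\delta\operatorname{sgn}(\zeta)\min(|\zeta|/K,q),\qquad \vartheta=\theta+\lambda,\qquad e_i=\psi_i(\vartheta)-\varphi_i(\vartheta).$$

The exponent in (B.4) is the negative of

$$\vartheta K-n\Lambda_S(\vartheta)+\sum_{i\in S}e_i(n-l_i)-\sum_{i\notin S}e_il_i . \tag{B.7}$$

Put $\Phi_0=\min(\zeta^2/K,q|\zeta|)$. Taylor's formula and (2.5) give

$$Q_S(n)+\vartheta K-n\Lambda_S(\vartheta)=I_S(K)+\lambda\zeta\Lambda_S'(\theta)+O(K\lambda^2)+O(q\zeta^2/K).$$

Here $\lambda\zeta=\delta\Phi_0$, $K\lambda^2\le\delta^2\Phi_0$ and $q\zeta^2/K=\max(q,|\zeta|/K)\,\Phi_0\le2\delta_1\Phi_0$. The implied constants do not depend on $\delta$ or $\delta_1$. Hence

$$Q_S(n)+\vartheta K-n\Lambda_S(\vartheta)\ge I_S(K)+c\Phi_0. \tag{B.8}$$

Let $i\in S$. Since $\nu_i<r_i-\rho_i$, we have $e_i\ge\sup_{[l_i,n]}Q_i'+cq$ when $\delta$ and $\delta_1$ are small. Also $Q_i'\ge cQ_i(K)/K$ on $[l_i,l_i+K]$. Therefore

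$$Q_i(y_i)+e_i(n-l_i)\ge Q_i(n)+c\Phi_i,\qquad \Phi_i:=q(n-l_i)+Q_i(K)\min\Big(\frac{y_i-l_i}{K},1\Big). \tag{B.9}$$

Let $i\notin S$, so that $\kappa_i>0$. Each period $P$ of this source has $|P\cap J|\le\delta_1K$. By (A.2),

$$Q_i(|P|)\ge|P\cap J|\,\frac{Q_i(\delta_1K)}{\delta_1K}\ge2e_i|P\cap J|. \tag{B.10}$$

The last inequality holds for small $\delta_1$, because the fraction is asymptotic to $\kappa_i\delta_1^{\beta-1}q$.

For each $i\in S$, call one longest period *primary*. Call all other periods of $\mathcal P$ *secondary*. Combining (B.4), (B.5) and (B.7)–(B.10) gives

$$\mathsf P(X(J)>K,\ \mathcal P)\le K^Ce^{-I_S(K)-c\Phi}\prod_{(i,P)\text{ secondary}}K^2e^{-cQ_i(|P|)},\qquad \Phi=\Phi_0+\sum_{i\in S}\Phi_i .$$

There are at most $K^C$ choices of $n$, $S$ and the primary periods. By Lemma A.3(iii), patterns with a secondary period have a negligible total contribution. So do those with $\Phi>L^{3/4}$.

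Each remaining pattern has exactly one period for each $i\in S$ and no others. It also satisfies

$$|n-t_S|=o(\Delta),\qquad n-l_i=o(w),\qquad y_i-l_i=o(w_i)\qquad(i\in S).$$

Let $(u,v]$ be the intersection of these periods. Since $w_i\le w$ for some $i\in S$, the endpoints $u$ and $v$ are within $o(w)$ of $-n$ and $0$. Moreover, $w=O(w_i)$ for all $i\in S$, and $w=o(\Delta)$. The periods therefore form a cluster to which $J$ is attached.

*Step 4: the cluster is good.* For each choice of $J$ and the cluster, Lemma A.4(ii), (iii) and Markov's inequality show that $\mathsf P(X(J)>K,\ \mathcal E)$ is negligible. There are at most $K^C$ choices. □

### B.6 Proof of Lemma A.6

*Change of measure.* Define a law $\widetilde{\mathsf P}$ under which the sources are independent. A source $i\notin S$ is stationary, with cycle law

$$\mathsf P(\omega)\,e^{\theta Y_i-\varphi_i(\theta)\tau_i}\,\mathbf 1\{\omega\text{ is small}\}/z_i(\theta).$$

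For $i\in S$, let $\chi$ and $(v_j)$ be the Perron root and right eigenvector of $\sum_ke^{\theta k}\boldsymbol D_i(k)$. After time zero, use the transition probabilities $e^{\theta k}[\boldsymbol D_i(k)]_{j,j'}v_{j'}/(\chi v_j)$. If $a_i=0$, also weight the distribution of the first slot by $e^{\theta k}$ and normalize it.

Put $t_1=\lceil2K/d_S\rceil$ and let $t\le t_1$. Consider the phases and arrivals of the sources in $S$ up to time $t$, together with the cycles of the other sources that meet $(0,t]$. For these variables,

$$\frac{d\widetilde{\mathsf P}}{d\mathsf P_{S,a}}=(1+o(1))\,e^{\theta X(0,t]-t\Lambda_S(\theta)}\,\mathbf 1_{\mathcal M_t}, \tag{B.11}$$

uniformly in $t$, $a$ and the path. For $i\in S$, this follows from $v_j=1+O(\theta)$ and $K\theta^{m+1}\to0$. For $i\notin S$, apply (2.1) to both laws. The ratio of the mean cycle lengths tends to one, and (B.3) gives $z_i(\theta)^k\to1$ uniformly in $k\le t_1$. The parts of the first and last cycles outside $(0,t]$ change the exponent by $O(\theta K^\varepsilon)=o(1)$.

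By (B.11), the sum in the lemma is

$$(1+o(1))\,e^{\theta x}\theta^{-p}\ \widetilde{\mathsf E}\sum_{|t-t_S|\le\Delta}\bar\phi_p\big(\theta(X(0,t]+x-K)\big),\qquad \bar\phi_p(y)=\phi_p(y)e^{-y}. \tag{B.12}$$

The function $\bar\phi_p$ is bounded and has integral one.

*The tilted path is nearly linear.* Let $0\le s<t\le t_1$ and $\lambda=(t-s+1/q)^{-1/2}$. Apply Lemma A.3(i) on $(0,t]$ with $\vartheta=\theta\pm\lambda\mathbf 1_{(s,t]}$. Use the pattern formed by the periods $(-a_i,t_1]$, $i\in S$, and divide by the probability that these are on-periods. Together with (B.11) and $(t-s)\lambda^2\le1$, this gives

$$\widetilde{\mathsf E}\exp\big\{\pm\lambda\big(X(s,t]-(t-s)\Lambda_S'(\theta)\big)\big\}\le K^C .$$

Hence, outside an event of $\widetilde{\mathsf P}$-probability $K^{-\infty}$,

$$|X(s,t]-(t-s)\Lambda_S'(\theta)|\le L\sqrt{t-s+1/q}\qquad\text{for all }0\le s<t\le t_1. \tag{B.13}$$

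The exceptional event contributes $K^{-\infty}$ to the expectation in (B.12).

*Summation over $t$.* Assume (B.13), and let $t^*$ be the first $t$ with $X(0,t]>K-x$. Since $t_S\Lambda_S'(\theta)=K$, we have $|t^*-t_S|=O(w+L\sqrt K)=o(\Delta)$. The terms with $t<t^*$ vanish. Since $L\sqrt q\to0$, (B.13) also gives, uniformly for $0\le j\le t_1-t^*$,

$$\theta\big(X(0,t^*+j]+x-K\big)=d_S\theta j+o(1+\theta j).$$

As $\theta\to0$ and $\theta\Delta\to\infty$, the sum in (B.12) is a Riemann sum equal to $(1+o(1))/(d_S\theta)$. □

### B.7 Proof of Lemma A.7

*First sum.* Drop the restrictions $a_i\le w_i$ for the moment, and define $h(a)$ by the series in (A.3). Then

$$\sum_{a\ge0,\ \min_ia_i=0}e^{-\boldsymbol q\cdot a}=\frac{1-e^{-q_S}}{\prod_i(1-e^{-q_i})}\sim\frac{d_S\theta}{\prod_iq_i}.$$

After normalization, the $a_i$ are independent geometric variables, conditioned on $\min_ia_i=0$. The sets $R_j=\{i:a_i\ge j\}$, $j\ge1$, form a Markov chain in which element $i$ survives each step with probability $e^{-q_i}$. Initially, $\mathsf P(R_1=S\setminus\{i\})\to\nu_i/d_S$.

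Write $p(R,R')$ for the transition probabilities, and put $g_K(R)=\mathsf E[e^{\theta h(a)}\mid R_1=R]$. Then $g_K(R)=1$ if $d_R\le0$. If $d_R>0$, summing over the time spent in $R$ gives

$$g_K(R)=\frac{e^{\theta d_R}}{1-e^{\theta d_R-q_R}}\sum_{R'\subsetneq R}p(R,R')\,g_K(R').$$

We have $p(R,R\setminus\{i\})/\theta\to\nu_i$, and the probability of losing two or more elements in one step is $O(\theta^2)$. Induction on $|R|$ gives $g_K(R)\to g(R)$. Hence $\mathsf E[e^{\theta h(a)}]\to\Gamma_S$.

Since $\nu_R>d_R$, the same recursion shows that $\mathsf E[e^{(1+c)\theta h(a)}]$ is bounded. Moreover, $\mathsf P(a_i>w_i)\to0$ because $q_iw_i\to\infty$. By Hölder's inequality, restoring the restrictions does not change the limit.

*Second sum.* Substitute $x_i=b_i-j$, so that $j=-\min_ix_i$. Since $q_S=d_S\theta+O(q^2)$ and $|j|\le w$,

$$-\boldsymbol q\cdot b+\theta f_b(j)=-\sum_{i\in S}\{q_ix_i+\theta(r_i-\rho_i)x_i^-\}+o(1).$$

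The sum over all $x\in\mathbb Z^S$ of the corresponding weights factorizes. It is asymptotic to

$$\prod_{i\in S}\Big(\frac1{q_i}+\frac1{\theta(r_i-\rho_i)-q_i}\Big)\sim\frac{\Pi_S}{\prod_iq_i}.$$

Under the normalized weights, the variables $q_ix_i^+$ and $\theta x_i^-$ are tight. So is $\theta\min_ix_i$, because some $\nu_i$ is positive. The restrictions $|j|\le w$ and $b_i\le w_i$ therefore hold with probability tending to one. □

## Appendix C. Proofs of Main Results

### C.1 Proof of Theorem 3.1

*Step 1: reduction to clusters.* For a cluster $\mathcal K$, let $\Xi_1$ be the maximum of $(X(J)-K)^+$ over the attached intervals $J$. Let $\Xi_0$ be the number of slots that are right endpoints of attached intervals $J$ with $X(J)>K$. Put

$$\Sigma_p=\sum_{\mathcal K:\ u=0}\mathsf E[\Xi_p;\ \mathcal K\text{ is good}],\qquad p=0,1.$$

We claim that $\mathsf E[\xi_0]-\Sigma_1$ and $\mathsf P(W_0>K)-\Sigma_0$ are nonnegative and negligible.

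Recursion (2.2) gives, for all $s<n$,

$$\sum_{j\in(s,n]}\xi_j\ge X(s,n]-K. \tag{C.1}$$

Equality holds if $\xi_n>0$ and $s=s(n)$ is the last time before $n$ at which the finite buffer is empty.

Distinct good clusters have disjoint intervals $(u-w,v+w]$. Indeed, if two such intervals met, the periods of each cluster would meet the interval $J^*$ of the other. By (G1), the two clusters would then have the same periods and would coincide.

In the interval of a good cluster, the loss is at least $\Xi_1$ by (C.1), and at least $\Xi_0$ slots have $W_n>K$. Averaging over a long time interval and using stationarity gives $\mathsf E[\xi_0]\ge\Sigma_1$ and $\mathsf P(W_0>K)\ge\Sigma_0$.

For the converse, charge each positive loss $\xi_n$ to the good cluster to which $(s(n),n]$ is attached, if there is one. Fix a cluster, and let $n$ be the last slot charged to it. Every charged slot is at least $v-w>u+w\ge s(n)$. By the equality case of (C.1), the total charge is at most $X(s(n),n]-K\le\Xi_1$.

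A positive loss in slot zero is uncharged only on the event $\mathcal B$ of Lemma A.5. Since $\xi_0\le X_0^+$ and the batches are light-tailed,

$$\mathsf E[\xi_0;\mathcal B]\le K\,\mathsf P(\mathcal B)+\mathsf E[X_0;X_0>K]\le K\,\mathsf P(\mathcal B)+Ce^{-cK},$$

which is negligible. Similarly, outside $\mathcal B$, the event $W_0>K$ implies that slot zero is counted in $\Xi_0$ for some good cluster. Stationarity now gives both upper bounds, and the claim follows.

*Step 2: the contribution of one cluster.* Let $\mathcal K=(S,0,t,a,b)$, and define

$$E_p^\pm(x)=\mathsf P(\mathcal K)\,\mathsf E_{S,a}\big[\phi_p(X(0,t]+x\pm2L\sqrt w-K);\ \mathcal M_t\big].$$

By (G2) and (A.3), the following bounds hold, up to a negligible error in the lower ones:

$$E_1^-\big(h(a)+h(b)\big)\le\mathsf E[\Xi_1;\mathcal K\text{ good}]\le E_1^+\big(h(a)+h(b)\big),$$

$$\sum_{|j|\le w}E_0^-\big(h(a)+f_b(j)\big)\le\mathsf E[\Xi_0;\mathcal K\text{ good}]\le\sum_{|j|\le w}E_0^+\big(h(a)+f_b(j)\big).$$

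The error comes from the event that $\mathcal K$ occurs and $\mathcal M_t$ holds, but $\mathcal K$ is not good. To see that it is negligible, use $\phi_p(y)\le\theta^{-p}e^{\theta y}$, Lemma A.4(iii) with $j=j'=0$, and Lemma A.4(ii). At most $K^C$ clusters have $u=0$, so the total error is negligible.

*Step 3: summation.* Insert the formula for $\mathsf P(\mathcal K)$ from Lemma A.4(i). Sum over $t$ by Lemma A.6, and then over $a$, $b$ and $j$ by Lemma A.7. Since $\theta L\sqrt w\to0$, the upper and lower bounds are asymptotically equal.

Up to negligible terms, the contribution of $S$ to $\Sigma_1$ is asymptotic to

$$e^{-I_S(K)}\prod_{i\in S}\frac{q_i}{\mathsf E[\tau_i]}\cdot\frac1{d_S\theta^2}\Big(\frac{d_S\theta\,\Gamma_S}{\prod_iq_i}\Big)^2\sim d_S\Gamma_S^2\,G_S(K).$$

Its contribution to $\Sigma_0$ is likewise asymptotic to

$$e^{-I_S(K)}\prod_{i\in S}\frac{q_i}{\mathsf E[\tau_i]}\cdot\frac1{d_S\theta}\cdot\frac{d_S\theta\,\Gamma_S}{\prod_iq_i}\cdot\frac{\Pi_S}{\prod_iq_i}\sim\Gamma_S\Pi_S\,G_S(K).$$

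Summing over $S\in\mathcal D$ proves (3.4) and (3.5). □

### C.2 Proof of Corollary 3.1

The ratio of the right side of (3.4) to its reduced-load version is a weighted mean of the numbers $\exp\{Q_S(K/d_S)-I_S(K)\}$, $S\in\mathcal D$. By (3.6),

$$Q_S(K/d_S)-I_S(K)\sim\frac{\sigma_S^2\beta^2\gamma^2}{2d_S}\cdot\frac{Q(K)^2}{K}.$$

The ratio therefore lies between $e^{cQ(K)^2/K}$ and $e^{CQ(K)^2/K}$ for large $K$. Both assertions follow from Theorem 3.1. □
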